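\documentclass[11pt,oneside,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem*{thm*}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}[lem]{Proposition}
\theoremstyle{remark}
\newtheorem*{rmrks*}{Remarks}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Zq}{\mathbb{Z}/q\mathbb{Z}}

\begin{document}

\title[A random determinant is rarely a square]{A short proof that a random
$\{0,\pm1\}$ determinant is rarely a square}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

This note gives a short, self-contained proof of the following result of
Bary-Soroker and Kozma \cite{BKs}.

\begin{thm*}
Suppose that the entries of the $n\times n$ matrix $M$ are independent, and
that each equals $-1$, $0$, $1$ with probabilities $\frac14$, $\frac12$,
$\frac14$ respectively. Then
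\[
\PP\big(\det M\in\{0,1,4,9,\dotsc\}\big)\to0\qquad\text{as }n\to\infty.
\]
\end{thm*}

The question arose in the study of discriminants of random polynomials, see
\cite[\S4]{BK}. The proof in \cite{BKs} counts divisors of the minors of $M$.
It relies on the exponential bound for the singularity probability
\cite{KKS,BVW} and on estimates of Maples \cite{M} which are uniform over all
primes. The theorem can also be extracted from Wood's universality theorem for
cokernels \cite{W}, which requires computing a moment for every finite abelian
group and then solving a moment problem. Our proof needs only the Chinese
remainder theorem and Fourier inversion on $\Zq$. We reduce $M$ modulo a product
of many primes and exchange its rows, one by one, for uniform rows. For a
uniform matrix the different primes give independent chances to detect a
non-square.

Below, $q>1$ is an integer, $e_q(x)=\exp(2\pi ix/q)$, and $U$ is a uniformly
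distributed $n\times n$ matrix over $\Zq$, independent of $M$. The letter $C$
stands for absolute constants. If $\xi$ is a row of $M$ and $v\in(\Zq)^n$ is
fixed, then
\begin{equation}\label{eq:cos}
\EE\,e_q(v\cdot\xi)=\prod_{j=1}^n\cos^2(\pi v_j/q),
\end{equation}
and each factor with $v_j\ne0$ is at most $\cos^2(\pi/q)\le\exp(-1/q^2)$.

\begin{lem}\label{lem:uniform}
Let $q$ be a product of distinct odd primes. Then the events ``$\det U$ is not a
square modulo $p$'', for the primes $p\mid q$, are independent, and each has
probability at least $\frac14$.
\end{lem}

\begin{proof}
By the Chinese remainder theorem the matrices $U\bmod p$ are independent and
uniform. Modulo $p$, row $j$ lies in the span of the earlier rows with
probability at most $p^{j-1-n}$, so the determinant vanishes with probability at
most $p^{-1}+p^{-2}+\dotsb\le\frac12$. Multiplying the first row by a fixed
non-square preserves the uniform law, so the determinant is as likely to be a
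non-square as to be a non-zero square.
\end{proof}

The next lemma uses Lindeberg's replacement method, which is not new in this
context. Lvov \cite{L} applies it to cokernels and determinants over finite local
rings, and Shen \cite{Sh} to cokernels of matrices with symmetries. Over finite
fields, replacement by way of the cofactor vector appears in Sehrawat
\cite[\S18]{Se}, and the limit law of the determinant is in
\cite[Theorem 1.2]{M}. Treating sparse vectors separately is also standard
\cite{M,W}. What we add is the observation that, taken one character at a time,
the method handles a composite modulus in a few lines, and that the theorem
needs nothing more.

\begin{lem}\label{lem:swap}
If $q\le n^{0.4}$, then for every $A\subset\Zq$,
\[
\big|\PP(\det M\bmod q\in A)-\PP(\det U\in A)\big|\le\frac Cn.
\]
\end{lem}

\begin{proof}
Let $M_k$ be the matrix over $\Zq$ which takes its first $k$ rows from $U$ and
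the others from $M$. Fix $t\in\Zq$ and $1\le k\le n$. The matrices $M_{k-1}$ and
$M_k$ share all rows except row $k$. Let $v$ be $t$ times the vector of
cofactors of that row. Then
\[
t\det M_{k-1}=v\cdot\xi,\qquad t\det M_k=v\cdot u,
\]
where $\xi$ and $u$, the $k^{\textrm{th}}$ rows of $M$ and $U$, are independent
of $v$. Also $v\cdot y=0$ for each of the $n-1$ shared rows $y$, since a
determinant with a repeated row vanishes.

Put $s=\lfloor n^{0.9}\rfloor$, and call a vector \emph{sparse} if it has between
$1$ and $s$ non-zero coordinates. There are at most $(nq)^s$ sparse vectors. Fix
one of them, $w$, and an index $j$ with $w_j\ne0$. If $y$ is a row of $M$ then
$w_jy_j$ is zero with probability exactly $\frac12$, and if $y$ is a row of $U$
then $w_jy_j$ is uniform on a non-trivial subgroup. In both cases it takes no
value with probability above $\frac12$, so $\PP(w\cdot y=0)\le\frac12$. The
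shared rows are independent, and a union bound over $w$ gives
\[
\PP(v\text{ is sparse})\le(nq)^s\,2^{1-n}.
\]

Now condition on $v$. If $v=0$ then $e_q(v\cdot\xi)=e_q(v\cdot u)=1$. If $v\ne0$
then $e_q(v\cdot u)$ has mean zero, while the mean of $e_q(v\cdot\xi)$ is given
by \eqref{eq:cos}. The latter lies in $[0,1]$, and unless $v$ is sparse it is at
most $\exp(-n^{0.9}/q^2)\le\exp(-n^{0.1})$. Averaging over $v$,
\begin{equation}\label{eq:step}
\big|\EE\,e_q(t\det M_{k-1})-\EE\,e_q(t\det M_k)\big|
\le\exp(-n^{0.1})+(nq)^s\,2^{1-n}\le\frac{C}{n^3}.
\end{equation}
Summing over $k$, we see that the Fourier transforms of the laws of
$\det M\bmod q$ and $\det U$ differ by at most $C/n^2$ at every $t$. By Fourier
inversion the two laws differ by at most $C/n^2$ at every point, and $A$ has at
most $n$ points.
\end{proof}

\begin{proof}[Proof of the Theorem]
Fix $r$ and let $q$ be a product of $r$ distinct odd primes. The square of an
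integer, zero included, is a square modulo each of these primes. Hence Lemmas
\ref{lem:uniform} and \ref{lem:swap} give, as soon as $n^{0.4}\ge q$,
\[
\PP(\det M\text{ is a square})\le\Big(\frac34\Big)^r+\frac Cn.
\]
Let $n\to\infty$ and then $r\to\infty$.
\end{proof}

\begin{rmrks*}
1) The argument of \cite{BKs} yields the rate $n^{-1/6+o(1)}$, and our two lemmas
give a better one. Let $r$ be the number of odd primes $p\le n^{1/5}$, and let
$X$ count those modulo which $\det M$ is not a square. By the lemmas with $q=p$
and $q=pp'$, the $r$ indicators which make up $X$ have means at least
$\frac14-C/n$ and pairwise covariances at most $C/n$. So for large $n$ we have
$\EE X\ge r/5$ and $\operatorname{Var}X\le2r$. Chebyshev's inequality, and his
estimate $\pi(x)\ge x/(C\log x)$ for the number of primes up to $x$, give
\[
\PP(\det M\text{ is a square})\le\PP(X=0)\le\frac{50}{r}\le Cn^{-1/5}\log n.
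\]

2) The same proof gives the theorem for i.i.d.\ entries with any fixed
non-constant law on $\mathbb Z$, for example uniform on $\{\pm1\}$. Choose two
atoms $a\ne b$ and build $q$ from odd primes which do not divide $a-b$. For
non-zero $x\in\Zq$ the variable $x\xi_1$ is then non-constant, so its largest
point mass and $|\EE\,e_q(x\xi_1)|$ are both at most some $\theta\in[\frac12,1)$
depending only on $q$ and the law. The bound in \eqref{eq:step} becomes
$\theta^s+(nq)^s\theta^{n-1}$, which for fixed $q$ is still $O(n^{-3})$.
\end{rmrks*}

We end with a supplement which is not needed for anything above. If one is
willing to quote the singularity bound, a separate short argument gives an
exponential rate. It combines Heath-Brown's square sieve \cite{HB} with the
positivity of \eqref{eq:cos}, a property already exploited in \cite{BKs}. The
bound we quote is that of Bourgain, Vu and Wood \cite[Corollary 3.1]{BVW}: for
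$M$ as in the theorem,
\begin{equation}\label{eq:BVW}
\PP(\det M=0)\le\big(\tfrac12+o(1)\big)^n.
\end{equation}

\begin{prop}
For $M$ as in the theorem, $\det M$ is a square with probability at most
$2^{-n/2+o(n)}$.
\end{prop}

\begin{proof}
Write $D=\det M$. Conditioning on all rows but one, \eqref{eq:cos} shows that
$\EE\,e_q(tD)\ge0$ for all $q$ and $t$. If $q$ is odd and square-free, the Jacobi
symbol modulo $q$ is a primitive character, so by the classical estimate for
Gauss sums \cite[\S9]{D} we have $(\frac xq)=\sum_{t\in\Zq}c_te_q(tx)$ with
$|c_t|\le q^{-1/2}$. Therefore
\begin{equation}\label{eq:Jacobi}
\EE\Big(\frac Dq\Big)\le q^{-1/2}\sum_{t\in\Zq}\EE\,e_q(tD)
=\sqrt q\;\PP(q\mid D).
\end{equation}
Let $Q=2^{n/2}$, let $p$ run over the odd primes up to $Q$, and let $r$ be their
number. Put $S=\sum_p(\frac Dp)$ and $W=\#\{p:p\mid D\}$. Expanding $S^2$ and
using \eqref{eq:Jacobi} with $q=pp'$ for the off-diagonal terms gives
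$\EE S^2\le r+Q\,\EE W^2$. If $D$ is a square then $S+W=r$, so
\[
r^2\,\PP(D\text{ is a square})\le2\,\EE S^2+2\,\EE W^2\le2r+4Q\,\EE W^2.
\]
If $D=0$ then $W=r$, and otherwise $W\le\log_2n!\le n^2$. Hence
\[
\PP(D\text{ is a square})\le\frac2r+\frac{4Qn^4}{r^2}+4Q\,\PP(D=0).
\]
Chebyshev's estimate gives $r\ge Q/(Cn)$ for large $n$. Together with
\eqref{eq:BVW}, this bounds each of the three terms by $2^{-n/2+o(n)}$.
\end{proof}

\end{document}
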